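\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{Convergence Rates of Regular Tree Search:\\ UCT Is Subpolynomial at Every Nondegenerate Optimum,\\ and PUCT Is Nearly Optimal}
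\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regular Tree Search solves non-convex simulation optimization problems by growing a regression tree and traversing it with Upper Confidence Bounds applied to Trees (UCT). We study how fast it converges. In dimension $d\ge2$, under Gaussian noise, we prove that it has no polynomial rate on \emph{any} objective with a unique, nondegenerate maximum, whatever its tuning constants. Almost surely, even the best of the first $N$ simulated points has optimality gap $N^{-o(1)}$. If the aspect ratio of the cells is capped at a large constant, the gap stays above a negative power of the $(d-2)$-fold iterated logarithm of $N$. The cause is the exploration bonus. On the same capped trees, the PUCT bonus of AlphaGo attains the optimal rate $N^{-1/2}$ up to logarithms, for both the solution and the optimal value, with no knowledge of the smoothness and no continuity assumption. Bonuses growing like $\exp\{(\log n)^{1-s}\}$ pass from one regime to the other when $s$ is of order $1/d$, up to a logarithmic factor.
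\end{abstract}

\section{Introduction}

In simulation optimization, the performance of a design is an expectation that can be observed only through noisy runs of a computer model; see \citet{amaran} for a survey. With finitely many designs, upper confidence bounds allocate the runs efficiently \citep{auer}. With a continuum of designs and no convexity, a standard approach is random search \citep{shi,andradottir,kiatsupaibul}. Its guarantees are usually statements of global convergence. Uniform sampling also converges, so the benefit of an adaptive method has to be seen in its rate.

One family of random search methods partitions the domain recursively and treats every node of the resulting tree as a bandit problem. The usual rule for doing so is UCT \citep{kocsis}, which builds on \citet{chang}. It scores a child by its sample mean plus a bonus that depends only on visit counts, so it needs no model of the objective and combines easily with learned partitions \citep{lamcts}. \citet{wang} joined UCT to honest, randomized regression trees \citep{breiman,wager} and named the result Regular Tree Search. They proved convergence in probability under conditions on the depths of the leaves, and asked for a tree search strategy that can be shown to meet those conditions. They gave no rate.

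The known slow instances of UCT are built by hand. \citet{coquelin} constructed a finite chain of misleading rewards in which each link exponentiates the waiting time. \citet{orseau} corrected the analysis and showed that each link squares the waiting time of PUCT, the rule used in AlphaGo \citep{rosin,silver}. \citet{ramanujan} observed that averaging makes early mistakes costly to undo. These results leave room for the belief, recorded by \citet{coquelin}, that UCT adapts to the smoothness of a problem. Positive results for polynomial bonuses concern trees of bounded depth \citep{auger,shah,mao,dam}.

Rates on trees of unbounded depth are available for optimistic optimization \citep{bubeck,valko,bull,grill,bartlett}, and learned partitions have been studied in that framework \citep{sunkara}. In particular, the rate $N^{-1/2}$ is known to be attainable, up to logarithms, under growth conditions like ours. Those algorithms propagate upper bounds through the tree or schedule their effort by depth. Their analysis does not cover a descent guided by sample means.

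This paper analyzes that descent. Our first result is that UCT is slow on \emph{every} objective with a nondegenerate maximum, including a concave quadratic. No adversary is involved, because the random splits themselves produce misleading chains near the optimum at arbitrarily small scales. Our second result is that PUCT is nearly optimal once the cells are kept from becoming arbitrarily thin. Thus two rules that both fail in the worst case lie at opposite extremes on benign problems. The cost of one link in a chain is the idea of \citet{coquelin} and \citet{orseau}. What we add is a proof that such chains must occur at a smooth optimum, and that geometry limits their length.

Section~\ref{sec:problem} states the assumptions. Sections~\ref{sec:tree} and~\ref{sec:search} describe the tree and the search, and Section~\ref{sec:conv} gives the rates. Section~\ref{sec:example} applies them to the Rastrigin function, and Section~\ref{sec:conclusion} lists what remains open. Proofs are in the appendix.

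\section{Problem Formulation}\label{sec:problem}

We wish to maximize a measurable function $\mu$ on $\cX=[0,1]^d$. A run at $\bx$ returns $Y=\mu(\bx)+\epsilon(\bx)$, with centered noise that is independent across runs. Let $\bx^*$ be the maximizer and $g(\bx)=\mu(\bx^*)-\mu(\bx)$ the optimality gap. We write $\|\cdot\|$ for the maximum norm, $\Log_1x=1+\log x$, and $\Log_{k+1}x=\Log_1(\Log_kx)$.

\begin{assumption}\label{as:noise}
There is $\sigma>0$ with $\E e^{t\epsilon(\bx)}\le e^{t^2\sigma^2/2}$ for all $t\in\mathbb R$ and $\bx\in\cX$.
\end{assumption}

\begin{assumption}\label{as:growth}
There are $p,\underline c,\bar c>0$ with $\underline c\,\|\bx-\bx^*\|^p\le g(\bx)\le\bar c\,\|\bx-\bx^*\|^p$ on $\cX$.
\end{assumption}

\begin{assumption}\label{as:smooth}
The noise is $N(0,\sigma^2)$ with $\sigma>0$. Assumption~\ref{as:growth} holds with $p=2$, the point $\bx^*$ is interior, and for some positive definite matrix $H$,
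\[
g(\bx)=(\bx-\bx^*)^\top H(\bx-\bx^*)+o(\|\bx-\bx^*\|^2)\qquad\text{as }\bx\to\bx^*.
\]
\end{assumption}

The upper bounds use the first two assumptions. Assumption~\ref{as:growth} is a quantitative form of the optimality gap conditions of \citet{wang}, and is stronger than theirs when $p\ge1$. It permits discontinuities and infinitely many local maxima. The algorithm knows none of its constants. The lower bounds hold for each individual problem satisfying Assumption~\ref{as:smooth}. This covers every $C^2$ objective with a unique, interior, nondegenerate global maximum.

\section{Regular Tree}\label{sec:tree}

A node $v$ is a box with side lengths $\ell_1(v),\dots,\ell_d(v)$ and volume $|v|$. It carries \emph{estimation points} (the set $\cI$) and \emph{splitting points} (the set $\cJ$), and inherits those points of its parent that lie in it. The root starts with $N_0$ uniform points, divided between the two sets. Fix $\alpha\in(0,1/2]$, $\beta\in(0,1/2)$ and $\kappa\in(0,1]$. The threshold $f(c)$ at depth $c$ is a positive integer. We take $f$ nondecreasing, eventually strictly increasing, and of at most polynomial growth. The default $\max(c\log c,15)$ of \citet{wang} qualifies after rounding up.

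\begin{definition}
Let $A\in[1,\infty]$. Direction $j$ is \textbf{admissible} at $v$ if $\ell_j(v)\ge\max_i\ell_i(v)/A$.
\end{definition}

\begin{algorithm}[htbp]
\caption{Splitting a node $v$ of depth $c$}\label{alg:split}
\begin{algorithmic}[1]
\STATE Add uniform estimation points until $v$ has at least $f(c)$ of them.
\STATE With probability $\kappa$, let $\cD$ consist of one uniformly chosen admissible direction. Otherwise let $\cD$ contain all admissible directions.
\STATE Call a cut \emph{feasible} if its direction is in $\cD$ and it leaves each child at least a fraction $\alpha$ of the side and at least $\beta f(c)$ estimation points.
\STATE If no cut is feasible, bisect the longest side in $\cD$ and stop.
\STATE Add and simulate uniform splitting points until $v$ has at least $f(c)$ of them. Make the feasible cut that minimizes their within-child sum of squared errors.
\end{algorithmic}
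\end{algorithm}

With $A=\infty$, Algorithm~\ref{alg:split} is the criterion of \citet{wang}; line 4 settles a case that they leave unspecified. In their warm-up stage no splitting points are added in line 5. This affects only nodes of bounded depth, and our proofs allow either convention. A finite $A$ is our addition. It keeps the ratio of any two sides of a node at most $A/\alpha$.

Algorithm~\ref{alg:split} never reads the responses at estimation points. We may therefore generate the whole infinite tree in advance, with all point locations and splitting responses. Call it $\cT$. A search strategy only decides the order in which $\cT$ is revealed.

Let $v_c(\bz)$ be the node of depth $c$ containing a fixed point $\bz$. There are $\lambda,C>0$ such that
\begin{equation}\label{eq:diam}
\P\big(\diam v_c(\bz)>e^{-\lambda c}\big)\le Ce^{-\lambda c}.
\end{equation}
For $A=\infty$ this is Chernoff's bound, since each cut takes a given direction with conditional probability at least $\kappa/d$ \citep[Lemma 3.4]{wang}. For $A<\infty$ it follows from $|v_c(\bz)|\le(1-\alpha)^c$.

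Near $\bx^*$, a polynomial number of samples cannot detect the variation of $\mu$, so the cuts are driven by noise. As a result, every finite pattern of cuts keeps recurring.

\begin{definition}
A \textbf{plan of depth $D$} is a rule that, started at a node, grows a subtree of height at most $D$. It repeatedly names a node to cut and an admissible direction, possibly depending on the cells obtained so far. The plan is \textbf{realized with tolerance $\delta$} if $\cT$ cuts every named node in the named direction, at a fraction within $\delta$ of $1/2$.
\end{definition}

\begin{lemma}\label{lem:plan}
Suppose that Assumption~\ref{as:smooth} holds, and fix $D$ and $\delta>0$. There is $C$ such that the following holds for every $h\ge1$, every $\bz\in\cX$ with $\|\bz-\bx^*\|\le\alpha^{3h}$, and every plan of depth $D$. With probability at least $1-C/h$, the plan is realized with tolerance $\delta$ from $v_c(\bz)$ for some $c\in(h,2h]$.
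\end{lemma}

\section{Regular Tree Search}\label{sec:search}

The \emph{count} of a node is the number of estimation points simulated in it so far, and $\bar Y_v$ is the mean of their responses. Algorithm~\ref{alg:search} uses a bonus $B(n,m)$, where $n$ is the count of the parent and $m$ that of the child.

\begin{algorithm}[htbp]
\caption{Regular Tree Search with bonus $B$}\label{alg:search}
\begin{algorithmic}[1]
\STATE Simulate the $N_0$ initial points.
\LOOP
\STATE While a leaf of depth $c$ has count at least $f(c)$, split it as in Algorithm~\ref{alg:split}.
\STATE Descend from the root to a leaf. At each node select a child of count zero if there is one, and otherwise a child $w$ maximizing $\bar Y_w+B(n,m_w)$. Break ties by a fixed rule.
\STATE Simulate the next uniform estimation point of that leaf.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

We compare three bonuses, each with an arbitrary constant $C_p>0$:
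\begin{align*}
\text{UCT:}\quad&B(n,m)=b(n)/\sqrt m,\qquad b(n)=C_p\sqrt{2\log n};\\
\text{UCT}(s),\ 0<s<1:\quad&B(n,m)=b(n)/\sqrt m,\qquad b(n)=C_p\exp\{(\log n)^{1-s}\};\\
\text{PUCT:}\quad&B(n,m)=C_p\sqrt n/(1+m).
\end{align*}
The first, with $A=\infty$, is the algorithm of \citet{wang}. The last is the AlphaGo rule with a uniform prior. In the middle family, $b$ grows faster than every power of $\log n$ and more slowly than every power of $n$.

We measure time by the count $N$ of the root. By the next lemma, this is the total simulation budget up to a constant factor.

\begin{lemma}\label{lem:budget}
At most $N_0+N/\beta$ splitting points have been simulated at time $N$.
\end{lemma}

Let $\bx_1,\dots,\bx_N$ be the estimation points simulated by time $N$, and let $\bar g_N=N^{-1}\sum_ig(\bx_i)$ be their average gap. We estimate $\bx^*$ by their coordinatewise median $\hat\bx_N$, and $\mu(\bx^*)$ by the mean $\hat\mu_N$ of their responses.

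For the lower bounds we let an oracle choose the output. Let $g_N^{\min}$ be the smaller of two numbers: the least gap of any point simulated by time $N$, and the least average of $g$ over a current leaf. Then $g_N^{\min}\le\bar g_N$. Also, $g_N^{\min}$ bounds from below the average gap of the leaf returned by \citet{wang}.

\section{Convergence Analysis}\label{sec:conv}

Selections at and below a node $v$ use only the responses in $v$. Hence $v$ has its own infinite sequence of estimation points: first those it inherits, and then those produced by successive visits. The rest of the tree only determines how much of this sequence is read. Let $G_v(m)$ and $S_v(m)$ be the sums of the gaps and of the noises over its first $m$ terms.

\begin{lemma}\label{lem:noise}
Suppose that Assumption~\ref{as:noise} holds. Given $\cT$, for every node $v$ and $x>0$, with probability at least $1-4e^{-x}$,
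\[
|S_v(m)|\le2\sigma\sqrt{m\,\{x+2\log(1+\log_2m)\}}\qquad\text{for all }m\ge1.
\]
\end{lemma}

Theorem~\ref{thm:lower} shows that UCT is slow on every problem with a nondegenerate optimum.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{as:smooth} holds, and fix any $\alpha,\beta,\kappa,f,N_0,C_p$ as above. There is $A_0=A_0(H,d)<\infty$ such that the following hold almost surely, with a nonrandom constant $C$.
\begin{itemize}
\item[(a)] For UCT with $A=\infty$ and $d\ge2$, we have $N^{\gamma}g_N^{\min}\to\infty$ for every $\gamma>0$.
\item[(b)] For UCT with $A_0\le A<\infty$ and $d\ge3$, we have $g_N^{\min}\ge(\Log_{d-2}N)^{-C}$ for all large $N$.
\item[(c)] For UCT$(s)$ with $A_0\le A<\infty$, $d\ge3$ and $s>1/(d-1)$, we have for all large $N$
\[
g_N^{\min}\ge\exp\big\{-C(\log N)^{1/((d-1)s)}\big\}=N^{-o(1)}.
\]
\end{itemize}
\end{theorem}

For comparison, the best of $N$ uniform points has gap $N^{-2/d+o(1)}$. The proof of Theorem~\ref{thm:lower} has three ingredients.
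\begin{enumerate}
\item Suppose that a long, thin cell is cut along a short side. The two children are almost equally good on average. The one whose subtree cuts the long side sooner improves its sample mean sooner, and the search abandons the other, even if the other contains $\bx^*$.
\item The same effect can steer the search along a prescribed route. We use it to arrange $d-1$ nested wrong turns, each leading to a better value than the next one does.
\item By Lemma~\ref{lem:plan}, this arrangement occurs between depths $h$ and about $2h$ for every large dyadic $h$. This is why the bounds hold for all large $N$, and not only along a subsequence.
\end{enumerate}

Theorem~\ref{thm:upper} shows that a larger bonus removes the difficulty. Set
\begin{equation}\label{eq:kstar}
\theta=\frac12\Big(\frac{\underline c}{2\bar c}\Big)^{1/p},\qquad k^*=2d\Big\lceil1+\frac2\alpha\log\frac1\theta\Big\rceil.
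\end{equation}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:noise} and~\ref{as:growth} hold, and let $1\le A<\infty$. Put
\[
\mathrm{err}_N=\max\big\{\bar g_N,\ g(\hat\bx_N),\ |\hat\mu_N-\mu(\bx^*)|\big\}.
\]
There is a nonrandom $C$ such that, almost surely, for all large $N$:
\begin{itemize}
\item[(a)] for PUCT, $\mathrm{err}_N\le N^{-1/2}(\log N)^C$;
\item[(b)] for UCT$(s)$ with $s<1/k^*$, $\mathrm{err}_N\le N^{-1/2+o(1)}$;
\item[(c)] for UCT, $\mathrm{err}_N\le(\Log_{k^*+1}N)^{-1/2}$.
\end{itemize}
\end{theorem}

No condition on the depths of the leaves is needed. The exponent $1/2$ cannot be improved uniformly over the class. For the optimal value, this is seen by adding a constant to $\mu$. For the gap, it holds already for smooth, strongly concave objectives \citep{shamir}. Part (c) and Theorem~\ref{thm:lower}(b) together place the rate of UCT between two iterated logarithms.

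\section{The Rastrigin Example}\label{sec:example}

The test problem of \citet{wang} has $N(0,1)$ noise and gap $g(\bx)=\sum_j\{x_j^2+10(1-\cos2\pi x_j)\}$ on $[-5,5]^d$. After rescaling the domain, it satisfies Assumption~\ref{as:smooth} with $\bar c/\underline c\le(1+20\pi^2)d$. Thus $k^*=O(d\log d)$ for fixed $\alpha$. Table~\ref{tab} collects the consequences. The change from subpolynomial to nearly optimal behavior takes place between $s\asymp1/d$ and $s\asymp1/(d\log d)$.

\begin{table}[htbp]
\centering
\caption{Proved almost sure bounds on the average gap for the Rastrigin function, $d\ge3$.}\label{tab}
\begin{tabular}{lll}
\toprule
Bonus&Trees&$\bar g_N$ for large $N$\\
\midrule
UCT&$A=\infty$&at least $N^{-o(1)}$\\
UCT&$A_0\le A<\infty$&between $(\Log_{d-2}N)^{-C}$ and $(\Log_{k^*+1}N)^{-1/2}$\\
UCT$(s)$, $s>1/(d-1)$&$A_0\le A<\infty$&at least $N^{-o(1)}$\\
UCT$(s)$, $s<1/k^*$&$A<\infty$&at most $N^{-1/2+o(1)}$\\
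PUCT&$A<\infty$&at most $N^{-1/2}(\log N)^C$\\
\bottomrule
\end{tabular}
\end{table}

These statements are asymptotic, and the constants in the proofs, including $A_0$ and the exponent $C$, are very large. They do not conflict with the good performance that \citet{wang} report at a few thousand runs. We have not run experiments.

\section{Conclusion}\label{sec:conclusion}

The exploration bonus decides whether Regular Tree Search has a polynomial rate. UCT has none at any nondegenerate optimum in dimension two or more. With capped aspect ratios, PUCT attains the optimal exponent for both the solution and its value.

Several questions remain. We have not found the exact number of iterated logarithms or the exact critical value of $s$. We do not know whether Theorem~\ref{thm:lower}(b) or Theorem~\ref{thm:upper} holds with $A=\infty$. Finally, the lower bounds use the randomness of the split directions, so they do not cover a fixed cyclic partition.

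\appendix
\section{Proofs of the Lemmas and Theorems}

\subsection{Proof of Lemma~\ref{lem:plan}}

For a node $v$ of depth $c$, consider its points at the moment it is cut. Let $Z_v$ be the least $\zeta$ for which there are $\pi_\cI,\pi_\cJ\ge0$ such that, for every box $F\subseteq v$, each of
\[
\big|\#(\cI\cap F)-\pi_\cI|F|\big|,\qquad\big|\#(\cJ\cap F)-\pi_\cJ|F|\big|,\qquad\Big|\sum_{\cJ\cap F}\epsilon_i\Big|
\]
is at most $\zeta\sqrt{f(c)}$. We use the maximal inequality for VC classes \citep[Theorems 2.6.7 and 2.14.1]{vdv}. For i.i.d.\ pairs $(\bx_i,\omega_i)$, with the supremum taken over boxes,
\begin{equation}\label{eq:vc}
\E\sup_F\Big|\sum_{i\le n}\big\{\omega_i\1_F(\bx_i)-\E[\omega_i\1_F(\bx_i)]\big\}\Big|^2\le C_d\,n\,\E\omega_1^2.
\end{equation}

\textbf{$Z$ is often bounded.} Let $v=v_c(\bz)$. The node $v_{c+q}(\bz)$ lies in
\[
\cH_q=\Big\{\bx\in v:\prod_j|x_j-z_j|\le(1-\alpha)^q|v|\Big\}.
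\]
Markov's inequality for $\prod_j(|x_j-z_j|/\ell_j(v))^{-1/2}$ gives $|\cH_q|\le C(1-\alpha)^{q/2}|v|$.

Two batches of new points are drawn at $v$. Each has size at most $Cf(c)$, fixed before it is drawn. Take the supremum in \eqref{eq:vc} with $\omega=\1_{\cH_q}$ for each batch, and with $\omega=\epsilon\1_{\cH_q}$ for the splitting batch. Let $X_{c,q}$ be the sum of these three suprema, divided by $\sqrt{f(c)}$. Given the data at smaller depths, its $L^2$ norm is at most $C(1-\alpha)^{q/4}$. So $U_c=\sum_{q\ge0}X_{c,q}$ has a bounded conditional second moment.

Since $f$ is nondecreasing, $Z_{v_c(\bz)}\le\sum_{c'\le c}X_{c',c-c'}$, and hence $\sum_{c<2h}Z_{v_c(\bz)}\le\sum_{c<2h}U_c$. By Chebyshev's inequality for martingales, the last sum is at most $\zeta_0h/2$ with probability at least $1-C/h$, for a constant $\zeta_0$. On that event, at least $h/2$ depths $c\in[h,2h)$ have $Z_{v_c(\bz)}\le\zeta_0$.

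\textbf{One cut can be forced.} Suppose that $\diam v_h(\bz)\le e^{-\lambda h}$. Let $v\subset v_h(\bz)$ have depth $c\le2h+D$ and a parent with $Z\le\zeta$, and let $j$ be admissible at $v$. Write $f=f(c)$ and take $h$ large. Then $\sup_vg\le f^{-1/2}$. Moreover, $v$ inherits at most $(1-\alpha)f+2\zeta\sqrt f$ splitting points, so line 5 of Algorithm~\ref{alg:split} would draw $\phi f$ new ones, with $\phi\ge\alpha/2$.

For a constant $\gamma$, consider the following events.
\begin{itemize}
\item[(i)] For the new estimation points, the supremum in \eqref{eq:vc} with $\omega=1$ is at most $C\sqrt f$.
\item[(ii)] $\cD=\{j\}$.
\item[(iii)] For the new splitting points, the suprema with $\omega=1$ and with $\omega=\epsilon'$ are at most $C\sqrt f$. Here $\epsilon_i'=\epsilon_i-\gamma/\sqrt f$ on the left half of side $j$, and $\epsilon_i'=\epsilon_i+\gamma/\sqrt f$ on the right half.
\end{itemize}
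For $C$ large, (i) has conditional probability at least $1/2$, and (ii) at least $\kappa/d$. On these two events the midpoint is feasible, because $\beta<1/2$. Event (iii) has probability at least $1/2$ under the law that makes the $\epsilon_i'$ independent $N(0,\sigma^2)$. The density of that law with respect to the true one has second moment at most $e^{\gamma^2/\sigma^2}$. By the Cauchy--Schwarz inequality, (iii) has true conditional probability at least $e^{-\gamma^2/\sigma^2}/4$.

Suppose that all three events occur. Then $Z_v\le\zeta+C+\gamma$. Let $n_t$ be the number of splitting points to the left of the fraction $t$ of side $j$, and $\Sigma_t$ the sum of $Y_i-\mu(\bx^*)$ over them. We have
\[
n_t=tf+O\big((1+\zeta)\sqrt f\big),\qquad\Sigma_t=\sqrt f\,\big\{\gamma\phi\min(t,1-t)+O(1+\zeta)\big\}.
\]
For $t\in[\alpha,1-\alpha]$, the square root of the reduction in squared error from cutting at $t$ is therefore
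\[
\frac{|\Sigma_t-n_t\Sigma_1/f|}{\sqrt{n_t(1-n_t/f)}}=\gamma\phi\sqrt{\frac{\min(t,1-t)}{\max(t,1-t)}}+O(1+\zeta).
\]
Once $h$ is large, the implied constants do not depend on $\gamma$. For $\gamma=\gamma(\zeta,\delta)$ large, the best feasible cut thus lies within $\delta$ of $1/2$.

\textbf{Repeated trials.} Iterate the previous step over the at most $2^D$ nodes named by the plan. If the plan is started at a node whose parent has $Z\le\zeta_0$, it is realized with conditional probability at least a constant $p_0>0$. Go down the path of $\bz$. Whenever $c\in[h,2h)$, $Z_{v_c(\bz)}\le\zeta_0$, and no trial has begun in the previous $D+1$ levels, begin a trial at $v_{c+1}(\bz)$. Outside an event of probability $O(1/h)$, there are at least $t_h=\lfloor h/(2D+4)\rfloor$ trials, and the diameter bound holds by \eqref{eq:diam}. The probability that $t_h$ trials take place under that bound and all fail is at most $(1-p_0)^{t_h}$.\qed

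\subsection{Proof of Lemma~\ref{lem:budget}}

After the initial sample, splitting points are drawn only at nodes with a feasible cut, and at most $f(c)$ at a node of depth $c$. Let $v$ have depth $c$ and count $n$, and put $f(-1)=0$. We claim that $\beta$ times the number of such points drawn in its subtree is at most $(n-\beta f(c-1))^+$. This is clear for leaves. If $v$ has a feasible cut, the counts $n_1,n_2$ of its children are at least $\beta f(c)$, and induction gives the bound $\beta f(c)+\sum_l(n_l-\beta f(c))=n-\beta f(c)$. Otherwise it gives $\sum_l(n_l-\beta f(c))^+\le(n-\beta f(c))^+$. Apply the claim at the root.\qed

\subsection{Proof of Lemma~\ref{lem:noise}}

Given $\cT$, each point in the sequence of $v$ is determined by the earlier responses in that sequence. So $S_v$ is a martingale with sub-Gaussian increments. By the exponential maximal inequality, for each $i\ge0$,
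\[
\P\Big(\max_{m\le2^{i+1}}|S_v(m)|>2\sigma\sqrt{2^i\{x+2\log(1+i)\}}\ \Big|\ \cT\Big)\le\frac{2e^{-x}}{(1+i)^2}.
\]
Sum over $i$, using the $i$th bound for $2^i\le m<2^{i+1}$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In part (a), let $k=1$ and let $K\ge1$ be arbitrary. In parts (b) and (c), let $k=d-1$ and $K=1$. Put $s=1$ for UCT. In all cases $b(n)^2$ is at least a constant times $\log n$, and
\begin{equation}\label{eq:slow}
\log\frac{b(n)}{b(m)}\le(\log m)^{-s}\log\frac nm,\qquad n\ge m\ge3.
\end{equation}
Fix a large $h$ and a point $\bz$ with $\|\bz-\bx^*\|\le\alpha^{3h}$. Let $Q(\bx)=(\bx-\bz)^\top H(\bx-\bz)$.

In Steps 1--5, $C$ denotes constants depending only on $H$ and $d$. With $C_0=C_0(H,d)\ge1$ from Step 4, define $M_1=0$ and, for $i=1,\dots,k$,
\[
\eta_i=\frac{2^{-M_i-2d}}{400},\qquad T_i=\Big(\frac{8e^K}{\eta_i}\Big)^2,\qquad M_{i+1}=\Big\lceil T_i\Big(\frac{4C_0}{\eta_i}\Big)^2\Big\rceil.
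\]
The $M_i$ increase. We then choose, in this order, a large $\Lambda$, a small $\xi$, a large integer $R$ and a small tolerance $\delta\le0.01$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $h\to\infty$ with all these fixed, and are uniform in the counts.

\medskip\textbf{Step 1: the plan.} The plan first follows $\bz$ down to a node $v_0$, with sides $\ell_1,\dots,\ell_d$, such that:
\begin{itemize}
\item $\ell_j\le\ell_1/\Lambda^2$ for $j\ge2$, and in parts (b) and (c) also $\Lambda^2\le\ell_{j-1}/\ell_j\le5\Lambda^2$;
\item for $2\le j\le k+1$, the coordinate $z_j$ is at least $\ell_j/10$ away from the midpoint of side $j$.
\end{itemize}
In part (a), number the longest side first and cut each other side a fixed number of times. In parts (b) and (c), cut the longest side until all ratios of sides are at most $3$. This takes a bounded number of cuts because $A<\infty$. Then, for $j=2,\dots,d$ in turn, cut side $j$ until $\ell_j\le\ell_{j-1}/\Lambda^2$. In either case, if $z_j$ is too close to the midpoint when side $j$ is finished, one more cut of that side repairs this. Put $E_0=H_{11}\ell_1^2$.

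Below $v_0$, we describe the plan for \emph{ideal} cells, obtained by exact bisection.

\emph{Spine.} For $i=1,\dots,k$, cut $v_{i-1}$ in direction $j(i)=k+2-i$. Let $v_i$ be the child containing $\bz$ and $w_i$ the other child.

\emph{Routes.} Route $i$ is a path starting at $w_i$. It makes $M_i$ cuts in direction $k+1$, following left children. It then makes $\nu_i+2$ rounds. A round cuts directions $1,\dots,j(i)-1$ in order, each time following a child whose side in that direction contains the corresponding coordinate of $\bz$. Here $\nu_k=0$, and for $i<k$, $\nu_i$ is the least $\nu$ with $2^{-\nu}\ell_1\le8\Lambda\ell_{j(i)}$. The node reached after $\nu_i$ rounds is the \emph{goal} of the route.

\emph{Padding.} Below $v_k$, and below every child that branches off a route, grow $M_{k+1}$ complete levels of cuts in direction $k+1$.

\emph{Refinement.} Below every leaf constructed so far, grow $dR$ complete levels, cutting each direction $R$ times. Call the resulting leaves \emph{end nodes}.

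This plan has bounded depth $D$. In parts (b) and (c), once the ratios of sides have been brought below $3$, they stay below a constant that depends only on $H$ and $d$. We take this constant as $A_0$, so that all named directions are admissible.

Suppose that the plan is realized from a depth in $(h,2h]$ and that $\diam v_h(\bz)\le e^{-\lambda h}$. The actual cell $v_k$ contains $\bz$. Let $a_u$ be the average of $Q$ over the ideal cell $u$, so that $a_u$ is the mean of the values at the two children of $u$. On $v_0$ we have $g=Q+o(E_0)$, because $\|\bz-\bx^*\|=o(\ell_1)$. Faces of actual and ideal cells differ by at most $\delta\ell_1$ per level. Hence, by the choice of $R$ and $\delta$,
\begin{equation}\label{eq:end}
|g-a_y|\le\xi E_0\quad\text{on the actual cell of every end node }y.
\end{equation}
In Steps 2--5, side lengths are those of ideal cells. By construction, every point $\bx$ of an ideal spine or route cell $u$ satisfies
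\begin{equation}\label{eq:dom}
|x_1-z_1|\le\ell_1(u),\qquad|x_j-z_j|\le\ell_1(u)/\Lambda\quad(j\ge2).
\end{equation}

A \emph{contest} of route $i$ is a pair of siblings $(u',w)$, where $u'$ is on route $i$ and not below its goal. Its \emph{scale} is $E=H_{11}\ell_1(u)^2$, where $u$ is the common parent. The pair $(w_i,v_i)$ is one such contest. In every contest of route $i$, the first $M_{i+1}$ levels of cuts starting at $w$ avoid direction~1.

\medskip\textbf{Step 2: the selection inequality.} Let $m_*$ be the large solution of $b(m_*)/\sqrt{m_*}=E_0$, and set
\[
b_*=b(m_*),\qquad m_0=\Big\lceil\frac{m_*}{\log h}\Big\rceil,\qquad n^\dagger=m_*\exp\{K(\log m_*)^s\},\qquad\psi(m)=\frac{b(m\vee m_0)}{\sqrt m}.
\]
For large $h$ we have $e^{\lambda h}\le m_*\le\alpha^{-11h}$. By \eqref{eq:slow}, $b(n^\dagger)\le e^Kb_*$, and $b(m)=(1+o(1))b_*$ for $m_0\le m\le m_*\log h$. In particular, $E_0=o(\psi(m))$ for $m\le2m_0$. Note also that $m\psi(m)$ is nondecreasing.

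Write $\rho_u(m)=G_u(m)/m$, which lies in $[0,CE_0]$ for $u\subseteq v_0$. Assume that the bound of Lemma~\ref{lem:noise} holds with $x=\sqrt h$ at all nodes of the plan. This fails with probability $O(e^{-\sqrt h})$. Suppose that a node $y$ of the plan is selected when it has count $m\ge1$, its sibling $y'$ has count $m'$, and $n=m+m'\ge m_0$. Then $m'\ge1$, and since the noise terms are small compared with the bonuses,
\begin{equation}\label{eq:sel}
\rho_y(m)-(1+o(1))\frac{b(n)}{\sqrt m}\le\rho_{y'}(m')-(1-o(1))\frac{b(n)}{\sqrt{m'}}.
\end{equation}

Nodes of the plan inherit fewer than $m_0$ points. So, at any time when $y$ has count $m>m_0$ and its parent has count $n$, we can apply \eqref{eq:sel} to the last selection of $y$. As $|\rho_y(m)-\rho_y(m-1)|\le CE_0/m$, this gives
\begin{equation}\label{eq:last}
\rho_y(m)-(1+o(1))\frac{b'}{\sqrt m}\le\rho_{y'}(m'')-(1-o(1))\frac{b'}{\sqrt{m''}}.
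\end{equation}
Here $m''\in[1,n-m]$ is the count of $y'$ at that selection, and $b(m''\vee m_0)\le b'\le b(n)$.

\medskip\textbf{Step 3: route nodes always look good.} Put $\hat a_u=a_u+\xi E_0$. We first show that the search is essentially never worse than uniform sampling. For every node $u\subseteq v_0$ of the plan and every $n\ge1$,
\begin{equation}\label{eq:unif}
\rho_u(n)\le\hat a_u+o(\psi(n)).
\end{equation}
For end nodes this is \eqref{eq:end}, and for $n\le2m_0$ it is trivial. Otherwise, argue by induction on the height of $u$. Let its children have counts $m_1\ge m_2$, so that $m_1>m_0$. Inequality \eqref{eq:last}, the induction hypothesis and $m''\le m_1$ give $\rho_{u_1}(m_1)\le\hat a_{u_2}+o(\psi(n))$. The hypothesis for $u_1$ gives the same bound with $\hat a_{u_1}$. Hence
\[
n\rho_u(n)\le m_1\min(\hat a_{u_1},\hat a_{u_2})+m_2\max(\hat a_{u_1},\hat a_{u_2})+o(n\psi(n)).
\]
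Since $m_1\ge m_2$, this proves \eqref{eq:unif}.

Say that $u$ has \emph{ceiling} $\Gamma\ge0$ if $\rho_u(m)\le\Gamma+\frac34\psi(m)$ for all $m\ge1$. By \eqref{eq:unif}, every $u$ has ceiling $\hat a_u$. We claim:
\begin{equation}\label{eq:ceil}
\text{if a child of $u$ has ceiling $\Gamma$, then $u$ has ceiling }(\Gamma+\hat a_u)/2.
\end{equation}
Indeed, when $u$ has count $n$ and the other child has count $m$, the mean gap of that child is at most $\Gamma+(1+o(1))b(n\vee m_0)/\sqrt m$. This is trivial for $m\le m_0$ and follows from \eqref{eq:last} otherwise. Adding the two children and using $\sqrt m+\sqrt{n-m}\le\sqrt{2n}$ gives $\rho_u(n)\le\Gamma+(\sqrt2+o(1))\psi(n)$. Averaging this with \eqref{eq:unif} proves \eqref{eq:ceil}, because $\sqrt2/2<3/4$.

Now take a contest $(u',w)$ of route $i$, with parent $u$ and scale $E$. By \eqref{eq:dom}, on $u$ the function $Q$ differs from $H_{11}(x_1-z_1)^2$ by at most $CE/\Lambda$. Suppose that a route node $y$ is cut in direction 1 and that $z_1$ has relative position $t$ in that side. Passing to the child on the route lowers the average of $H_{11}(x_1-z_1)^2$ by exactly $H_{11}\ell_1(y)^2|t-\frac12|/2$. Cuts in other directions do not change this average. Thus $a_{u'}\le a_w+CE/\Lambda$, and no later step of the route raises $a$ by more than $CE/\Lambda$.

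Of two successive cuts in direction 1, at least one has $|t-\frac12|\ge\frac16$. So within $M_i+2d$ steps from $u'$, the route makes such a cut at a node with $\ell_1(y)\ge\ell_1(u)/4$. That step lowers $a$ by at least $E/192-CE/\Lambda$. Start from the ceiling $\hat a$ just below that cut and apply \eqref{eq:ceil} upward. This gives $u'$ the ceiling $\hat a_{u'}-2^{-M_i-2d}E/192+CE/\Lambda$. For $\Lambda$ large and $\xi$ small, therefore,
\begin{equation}\label{eq:good}
u'\text{ has ceiling }a_w-\eta_iE.
\end{equation}

\medskip\textbf{Step 4: their siblings are starved.} In the same contest, write $T=T_i$, $M=M_{i+1}$ and $m^\sharp=\lceil Tb_*^2/E^2\rceil$, which is of order $m_*$. We claim that
\begin{equation}\label{eq:bad}
\rho_w(m^\sharp)\ge a_w-\eta_iE/2.
\end{equation}
Consider the moment when $w$ has count $m^\sharp$, and let $m_y$ denote the count of a node $y\subseteq w$ at that moment. Gaps in $w$ are at most $CE$. For siblings below $w$ with counts $m>m_0$ and $m'$, inequality \eqref{eq:last} gives
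\begin{equation}\label{eq:even}
\frac1{\sqrt{m'}}\le\frac{1+o(1)}{\sqrt m}+C\sqrt{\frac T{m^\sharp}}.
\end{equation}

Let $y$ lie $M$ levels below $w$, with $m_y>m_0$. The $M$ nodes branching off the path from $w$ to $y$ are disjoint, so one of them has count at most $m^\sharp/M$. Its sibling has count at least $m_y$. For $C_0$ large, \eqref{eq:even} then yields $m_y\le5m^\sharp/M$.

Every node $y\subseteq w$ cut in direction 1 lies at least $M$ levels below $w$. By the previous bound and \eqref{eq:even}, its children satisfy
\[
|m_{y_1}-m_{y_2}|\le\big(C\sqrt{T/M}+o(1)\big)m_y+m_0.
\]
For cuts in other directions we use only $|m_{y_1}-m_{y_2}|\le m_y$. Telescoping over the subtree of $w$ gives
\[
\sum_{y\text{ end}}m_ya_y-m^\sharp a_w=\frac12\sum_{y\text{ not end}}(m_{y_1}-m_{y_2})(a_{y_1}-a_{y_2}).
\]
A cut in direction $j$ has $|a_{y_1}-a_{y_2}|\le CE\,\ell_j(y)/\ell_1(u)$. Along any path, these bounds sum to at most $CE$ for $j=1$, and to at most $CE/\Lambda$ for $j\ge2$ by \eqref{eq:dom}. Summing over the paths of the $m^\sharp$ points, and using \eqref{eq:end} and $m_0=o(m^\sharp)$, we obtain
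\[
\rho_w(m^\sharp)\ge a_w-C_0E\sqrt{T/M}-CE/\Lambda-\xi E_0-o(E_0).
\]
This fixes $C_0$. Since $C_0\sqrt{T/M}\le\eta_i/4$, it proves \eqref{eq:bad}.

Suppose that $w$ is selected at count $m^\sharp$ while its parent has count $n\le n^\dagger$. By \eqref{eq:bad}, the left side of \eqref{eq:sel} is at least $a_w-\eta_iE/2-2e^KE/\sqrt T=a_w-3\eta_iE/4$. By \eqref{eq:good}, the right side is at most $a_w-\eta_iE$. This is a contradiction. Hence, in every contest,
\begin{equation}\label{eq:block}
\text{$w$ can be selected at count $m^\sharp$ only when its parent has count greater than $n^\dagger$.}
\end{equation}

\medskip\textbf{Step 5: the escape time.} For $i<k$, let $\Delta_i=\lambda_{\min}(H)\ell_{j(i)-1}^2/500$, which is of order $E_0$. On the ideal cells $w_{i+1},\dots,w_k$ we have $Q\ge5\Delta_i$, by the position of $\bz$ in $v_0$. On the ideal goal of route $i$ we have $Q\le C\Lambda^2\ell_{j(i)}^2\le C\Delta_i/\Lambda^2$. By \eqref{eq:end}, then,
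\[
g\ge4\Delta_i\ \text{ on }w_{i+1},\dots,w_k,\qquad g\le\Delta_i\ \text{ on the goal of route }i.
\]

We claim that the node $q$ steps above the goal on route $i$ has $\rho(n)\le\Delta_i+o(E_0)$ for all $n\ge2^qm_*\log h$. This holds for $q=0$. For the induction step, let that node have count $n$, and let its children form the contest $(u',w)$.
\begin{itemize}
\item If $w$ has count at most $m^\sharp$, it holds a fraction $o(1)$ of the points. The induction hypothesis applies to $u'$, which proves the claim.
\item If $w$ has count $m>m^\sharp$, then by \eqref{eq:block} the count of $u'$ was at least $n^\dagger-m^\sharp$ at the last selection of $w$. Since $m_*\log h=o(n^\dagger)$, the induction hypothesis applies to $u'$ both then and now. By \eqref{eq:last}, $\rho_w(m)\le\Delta_i+o(E_0)+2b(n)/\sqrt m$. The last term adds at most $2b(n)/\sqrt n=o(E_0)$ to the mean gap of the parent.
\end{itemize}

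Consider the descent, if there is one, in which $v_k$ is selected at its count $m^\sharp$. Let $\tau_i$ be the count of $v_i$ at that moment. By \eqref{eq:block}, $\tau_0\ge\dots\ge\tau_{k-1}>n^\dagger$. Let $1\le i<k$. By \eqref{eq:block} for the contest $(w_i,v_i)$, the count of $w_i$ is at least $n^\dagger-O(m_*)$, so its mean gap is at most $\Delta_i+o(E_0)$. All but $O(m_*)$ points of $v_i$ lie in $w_{i+1},\dots,w_k$, so its mean gap is at least $(4-o(1))\Delta_i$. Yet $v_i$ is selected. By \eqref{eq:sel},
\begin{equation}\label{eq:link}
b(\tau_{i-1})\ge\Delta_i\sqrt{\tau_i}=\frac{\Delta_i}{E_0}\,b_*\sqrt{\frac{\tau_i}{m_*}}.
\end{equation}

In part (b) we have $\tau_i\ge m_*^2$ and $b_*\to\infty$, so \eqref{eq:link} gives $\log\tau_{i-1}\ge\sqrt{\tau_i}$. This implies $\Log_{j+1}\tau_{i-1}\ge\frac12\Log_j\tau_i$ for all $j\ge1$. In part (c), \eqref{eq:slow} and \eqref{eq:link} give $\log(\tau_{i-1}/m_*)\ge\frac13(\log m_*)^s\log(\tau_i/m_*)$. In part (a) we just use $\tau_0>n^\dagger$. The three conclusions are
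\begin{equation}\label{eq:escape}
\text{(a) }\log\tau_0\ge K\lambda h,\qquad\text{(b) }\Log_k\tau_0\ge2^{-k}\lambda h,\qquad\text{(c) }\log\tau_0\ge3^{-k}(\lambda h)^{ks}.
\end{equation}
Let $N_h$ be the value of $\tau_0$ that gives equality in \eqref{eq:escape}. Up to time $N_h$, the node $v_k\ni\bz$, whose depth is at most $2h+D$, has count $O(m_*)\le\alpha^{-12h}$.

\medskip\textbf{Step 6: no point is simulated near $\bx^*$.} Choose integers $C_2>C_1\ge4$ with $e^{-\lambda C_1}\le\alpha^4$ and $(2/3)^{(C_2-C_1)/2}\le\alpha^{13}$. They do not depend on $K$. Put $c_1=C_1h$, $c_2=C_2h$ and $r=(\alpha/4)^{c_2}$. Apply Steps 1--5 to each of the $2^d$ corners $\bz$ of the cube $\{\|\bx-\bx^*\|\le r\}$, and let $N\le N_h$. By \eqref{eq:diam}, we may assume that $g\le\alpha^{7h}$ on $v_{c_1}(\bz)$.

Call a depth $c\in[c_1,c_2)$ \emph{calm} if both children of $v_c(\bz)$ satisfy the bound of Lemma~\ref{lem:noise} with $x=\sqrt{\log h}$. By Markov's inequality, at least half of these depths are calm, except with probability $16e^{-\sqrt{\log h}}$.

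At a selection at a calm depth $c$, the parent has count $n$ with $h/2\le f(c)\le n\le\alpha^{-12h}$. So the noise terms and the gaps are both of smaller order than the bonuses. A child of count $m\ge1$ is therefore selected only if its sibling has count at least $(1-o(1))m$. Consequently, a child whose count exceeds $f(c)$ holds at most $2/3$ of its parent's points.

If $v_{c_2}(\bz)$ had been split by time $N$, it and all its ancestors would have count at least $f(c_2)$, which exceeds $f(c)$ for $c<c_2$. Its count would then be at most $(2/3)^{(c_2-c_1)/2}\alpha^{-12h}<1$, a contradiction. Every node of depth $c_2$ has sides at least $\alpha^{c_2}\ge4r$, so it contains a corner if it meets the cube. Hence, up to time $N_h$, all leaves meeting the cube have depth at most $c_2$.

The expected number of points that are drawn at nodes of depth at most $c_2$ and fall in the cube is $O(2^{c_2}f(c_2)\,r\alpha^{-c_2})=O(f(c_2)2^{-c_2})$. Outside an event of this probability, no point in the cube is simulated by time $N_h$. Also, every leaf has at least half its volume outside the cube. Therefore
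\[
g_N^{\min}\ge\underline c\,r^2/2\ge e^{-C_3h}\qquad\text{for all }N\le N_h,
\]
where $C_3$ does not depend on $K$.

All failure probabilities above, including that of Lemma~\ref{lem:plan}, are summable over $h=2,4,8,\dots$. So the last display holds almost surely for all large dyadic $h$. Given $N$, take the least dyadic $h$ with $N_h\ge N$. In part (a), $h\le2\log N/(K\lambda)$, so $g_N^{\min}\ge N^{-2C_3/(K\lambda)}$ eventually; let $K$ run through the integers. In part (b), $h=O(\Log_{d-1}N)$. In part (c), $h=O((\log N)^{1/((d-1)s)})$. These give the stated bounds.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Translate so that $\bx^*=0$. Constants may depend on all parameters, but not on $N$.

\medskip\textbf{Step 1: two properties of the bonuses.} For $0\le k\le k^*$, define
\[
\varphi_k(m)=\sqrt m\ \text{ in (a)},\qquad\varphi_k(m)=\sqrt m\,b(m)/C_p\ \text{ in (b)},\qquad\varphi_k(m)=m/\Log_{k+1}m\ \text{ in (c)}.
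\]
These functions are at least 1 and are nondecreasing in $m$ and in $k$. Let $q=C$ in (a) and (c), and $q=C(\log N)^s$ in (b). For $1\le m<n\le N$, $a\ge2$ and $k<k^*$,
\begin{equation}\label{eq:bonus}
mB(n,m)\le C\varphi_0(n),\qquad\frac{a\varphi_k(m)}m-B(n,m)\le\frac{a^q\varphi_{k+1}(n)}n.
\end{equation}
The first inequality is immediate. We check the second in each case.

In (a), the left side is at most $a/\sqrt m-C_p\sqrt n/(2m)\le a^2/(2C_p\sqrt n)$.

In (b), the left side is positive only if $b(n)/b(m)<a/C_p$. Since $\log(b(n)/b(m))\ge(1-s)(\log N)^{-s}\log(n/m)$, this forces $n/m\le a^{C(\log N)^s}$. The left side is at most $a\sqrt{n/m}\,\varphi_{k+1}(n)/n$, and the bound follows.

In (c), if $m\ge\sqrt{\log n}$, then $\Log_{k+2}n\le2\Log_{k+1}m$, which suffices. Otherwise $B(n,m)\ge C_p(\log n)^{1/4}$, so the left side is positive only if $a\ge C_p(\log n)^{1/4}$. It is then at most $a\le Ca^2/\Log_{k+2}n$.

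\medskip\textbf{Step 2: few nodes matter.} Let $r_0$ be the largest power of 2 with $r_0^p\le1/N$ in (a) and (b), and with $r_0^p\le1/\Log_{k^*+1}N$ in (c). Let $\cN$ consist of the nodes whose longest side $\ell$ is at least $r_0$ and which meet $[-2\ell,2\ell]^d$, together with their children.

Such nodes with $\ell\in(2^{-i-1},2^{-i}]$ lie in a cube of radius $3\cdot2^{-i}$ and have volume at least $(\alpha2^{-i-1}/A)^d$. A point belongs to a bounded number of them, because volumes shrink geometrically along a path. So there is a bounded number of them for each $i$. It follows that the size of $\cN$ and the depths of its nodes are at most $C\log(1/r_0)$.

Apply Lemma~\ref{lem:noise} with $x=\log(1/r_0)$, and the Borel--Cantelli lemma over dyadic $r_0$. Take $a_0=(\log(1/r_0))^C$ with $C$ large. Almost surely, for all large $N$:
\begin{itemize}
\item $|\cN|\le a_0$, and $|S_v(m)|\le a_0\varphi_0(m)$ for all $v\in\cN$ and $m\le N$;
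\item the points inherited by any $v\in\cN$, together with any one further point, have total gap at most $a_0$.
\end{itemize}

\medskip\textbf{Step 3: chains of wrong turns are short.} Let $r\ge r_0$ and $e(r)=\bar c(2r)^p$. Call a node \emph{$r$-good} if each of its sides either meets $[-r,r]$ or is contained in $[-2r,2r]$, and \emph{$r$-bad} otherwise. Call it \emph{$r$-terminal} if it lies in $[-2r,2r]^d$; then $g\le e(r)$ on it. The root is good, every good node has a good child, and a good node remains good when $r$ increases.

From an $r$-good node $v$, descend along all branches, stopping at terminal and at bad nodes. A good node that is not terminal has a side of length at least $r$ and meets $[-2r,2r]^d$, so it and its children are in $\cN$. Hence the descent partitions $v$ into terminal nodes and at most $a_0$ bad nodes.

Let $w$ be one of these bad nodes. Its sibling $u$ is good. The cut between them lies at a distance $t\ge r$ from $0$, with $w$ on the far side, so $g\ge\underline c\,t^p$ on $w$. We call the pair $(u,\max(r,\theta t))$ a \emph{successor} of $(v,r)$. The \emph{rank} of $(v,r)$ is the greatest number of steps in a sequence of successors starting from it.

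We claim that every rank is at most $k^*$. Sort the cuts of such a sequence into $2d$ classes, by direction and sign. Consider a cut at position $t>0$ of a side with right endpoint $t^+$, made at scale $r$. Since the right child is bad, $t^+>2r$ and the parent's side meets $[-r,r]$. That side thus has length at least $t^+/2$, and so $t\le(1-\alpha/2)t^+$. Later cuts of the sequence lie inside the left child. Within a class, the distances therefore shrink by a factor of $1-\alpha/2$ or less at each step. On the other hand, scales never decrease along the sequence, so each distance is at least $\theta$ times the first one in its class. A class has at most $1+(2/\alpha)\log(1/\theta)$ members, which proves the claim.

\medskip\textbf{Step 4: induction on the rank.} Put $a_{k+1}=a_k^{Cq}$, with $C$ large. We show that if $(v,r)$ has rank at most $k$, then
\begin{equation}\label{eq:ind}
G_v(n)\le e(r)\,n+a_k\varphi_k(n),\qquad1\le n\le N.
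\end{equation}
For rank $0$, all points lie in terminal nodes, and \eqref{eq:ind} holds.

Let the rank be at most $k+1$, and consider the moment when $v$ has count $n$. Let $w$ be a bad node of its partition, with count $m$, and let $(u,r')$ be the corresponding successor. If $w$ has never been selected, or if $m\le1$, then $G_w(m)\le a_0$. Otherwise, at the last selection of $w$, the counts of $w$ and $u$ were $m-1$ and some $m'\ge1$, with sum $n'\le n$. Compare their scores, using Step 2 for the noise and \eqref{eq:ind} for $(u,r')$:
\[
G_w(m-1)\le a_0\varphi_0(n')+(m-1)B(n',m-1)+(m-1)\Big\{e(r')+\frac{2a_k\varphi_k(m')}{m'}-B(n',m')\Big\}.
\]
By \eqref{eq:bonus}, in all cases,
\begin{equation}\label{eq:sib}
G_w(m)\le e(r')\,m+W,\qquad W=\big\{2a_0+C+(2a_k)^q\big\}\varphi_{k+1}(n).
\end{equation}

If $r'>r$, then $r'=\theta t$, and \eqref{eq:kstar} gives $g\ge\underline c\,t^p=2e(r')$ on $w$. So $e(r')m\le G_w(m)/2$, and \eqref{eq:sib} yields $G_w(m)\le2W$. Thus, whether or not $r'=r$, we have $G_w(m)\le e(r)m+2W$. Summing over the partition of $v$ gives $G_v(n)\le e(r)n+2a_0W$. This is \eqref{eq:ind} for $k+1$.

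\medskip\textbf{Step 5: the rates.} Apply \eqref{eq:ind} to the root with $r=r_0$:
\[
\bar g_N\le e(r_0)+a_{k^*}\frac{\varphi_{k^*}(N)}N,\qquad\log a_{k^*}=(Cq)^{k^*}\log a_0.
\]
In (a), $a_{k^*}$ is at most a power of $\log N$. In (b), $\log a_{k^*}=O((\log N)^{sk^*}\log\log N)=o(\log N)$, and $b(N)=N^{o(1)}$. In (c), the right side is $(\Log_{k^*+1}N)^{-1+o(1)}$. This proves the three bounds for $\bar g_N$.

More than half of the points $\bx_i$ have gap at most $3\bar g_N$, and so lie in the cube of radius $(3\bar g_N/\underline c)^{1/p}$ about $\bx^*$. Their coordinatewise median lies in the same cube, which gives $g(\hat\bx_N)\le3(\bar c/\underline c)\bar g_N$. Finally, the root belongs to $\cN$, so Step 2 gives $|\hat\mu_N-\mu(\bx^*)|\le\bar g_N+a_0\varphi_0(N)/N$.\qed

\end{document}
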